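# The Price of Linear Scores in Multi-Criteria Incentivization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rating agency summarizes $d$ performance metrics by a few scores, so that an agent who improves every score loses at most $\varepsilon$ on any metric. We ask how much the agency gives up by using linear scores. We assume that the set of feasible metrics is *regular*, a quantitative form of having a relative interior point and a direction in which all metrics improve. Suppose that some $k$ monotone scores, of arbitrary functional form, achieve tolerance $\varepsilon$. We prove that $O(k^{1+\delta})$ weighted averages, for any fixed $\delta>0$, or $\tilde O(k^2)$ of the raw metrics, achieve tolerance $O(\varepsilon\min\{\log k,\log\log d\})$. The tolerance also scales with the regularity constant and has an additive term for noise. For polytopes given by a list of points, both designs are computable in randomized polynomial time. The logarithmic factor is optimal: below it, exponentially many monotone linear scores can be necessary. The exponents 1 and 2 cannot be lowered, and the theorem fails without regularity.

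## 1 Introduction

Hospitals, schools and firms are measured in far more ways than the public can follow. Rating agencies therefore publish a few scores, and the rated agents optimize those scores. Goodhart's law warns that whatever the scores leave out may then deteriorate. How many scores does it take to prevent this?

Kabra, Karzand, Lechner, Srebro and Wang [13] answered this question for linear scores that must certify improvement exactly. Linearity is a real restriction, since an agency could also use thresholds, worst-case penalties or a learned model. Exactness is fragile, since a little noise makes the set of metrics full-dimensional and forces a linear design to use $d$ scores. Their paper lists discrete metrics, noisy data and nonlinear structure as directions for further work.

We allow a tolerance and compare linear designs against *every* monotone score. On regular metric sets, which may be discrete or noisy, nonlinearity buys at most a logarithmic factor in the tolerance and a small power in the number of scores. On some regular sets it does buy that logarithmic factor.

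### 1.1 Designing monotone scores with a tolerance

The feasible metric vectors form a non-empty bounded set $\mathcal F\subseteq\mathbb R^d$. The agency chooses a score function $S:\mathcal F\to\mathbb R^k$. Vectors are compared elementwise.

**Design objectives.**

1. **Approximate improvement.** $S$ has *tolerance* $\varepsilon$ if, for all $f,f'\in\mathcal F$,
$$S(f')\ge S(f)\implies f'\ge f-\varepsilon\mathbf 1 .$$
2. **Optimality.** Every point that is Pareto-optimal for $S$ is Pareto-optimal for the metrics.

At $\varepsilon=0$ these are the two objectives of [13].

**Design restrictions.**

1. **Coordinate Selection (Res-CS).** Each score is one of the metrics.
2. **Linear and Monotone (Res-LM).** $S$ is linear, and $f'\ge f$ implies $S(f')\ge S(f)$ on $\mathcal F$. Our designs use *weighted averages* $a\cdot f$, where $a$ is a probability vector.
3. **Monotone (Res-M).** $f'\ge f$ implies $S(f')\ge S(f)$ on $\mathcal F$. Nothing else is required, not even continuity.

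The third class is our benchmark. Dropping monotonicity as well would make the problem trivial: for any injection $\iota:\mathcal F\to\mathbb R$, the score $(\iota,-\iota)$ has tolerance zero.

**Regular metric sets.** Let $\mathcal D$ be the closed convex hull of $\mathcal F-\mathcal F$, and let $R=\max_{x\in\mathcal D}\|x\|_\infty$.

**Definition 1.** For $\beta\in(0,1]$ and $\sigma\ge0$, the set $\mathcal F$ is *$(\beta,\sigma)$-regular* if there is a center $f^*\in\mathbb R^d$ such that each point
$$f^*+\beta(x+\theta\mathbf 1),\qquad x\in\mathcal D,\quad |\theta|\le R,$$
is within $\ell_\infty$-distance $\sigma$ of a point of $\mathcal F$.

Thus, up to noise $\sigma$, an agent at the center can make a $\beta$-fraction of any movement while raising or lowering all metrics together. Example 3 gives a broad class of sets with $\beta=1/6$.

### 1.2 Our contributions

Let $\mathcal F$ be $(\beta,\sigma)$-regular, and suppose that some Res-M score of dimensionality $k$ has tolerance $\varepsilon>0$. Put
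$$\Lambda=\min\{\log 2k,\ \log\log 4d\}.$$

1. We construct the linear designs in Table 1 (Theorem 2). One algorithm finds both, without access to the nonlinear score.
2. We show that these bounds are nearly tight, already for $(1/6,0)$-regular sets.
   - If $\Lambda$ is replaced by $o(\log k)$ or $o(\log\log d)$, then $2^{\Omega(k^{1/4})}$ Res-LM scores can be necessary (Theorem 6).
   - Coordinate selection can need $\Omega(k^2/\log k)$ metrics (Theorem 7).
3. At tolerance zero and $\sigma=0$, we show that the coordinate selection of [13] is minimal among all monotone scores on regular sets (Corollary 8).

| Restriction | Dimensionality | Tolerance |
|---|---|---|
| Res-M (benchmark) | $k$ | $\varepsilon$ |
| Res-LM | $O_\delta(k^{1+\delta})$ | $O_\delta(\Lambda(\varepsilon+\sigma)/\beta)$ |
| Res-CS | $O(k^2\log^2 2k)$ | $O(\Lambda(\varepsilon+\sigma)/\beta)$ |

*Table 1. Guarantees on $(\beta,\sigma)$-regular sets, for any fixed $\delta>0$. The dimensionalities depend on neither $d$ nor $\varepsilon$.*

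### 1.3 Related work

For sets with non-empty relative interior, Kabra et al. [13] express the smallest dimensionality for exact improvement through three ranks of a polyhedral cone. Karzand [14] extends this theory of linear scores to polyhedral preorders. That work also determines the tradeoff between dimensionality and tolerance for particular movement sets, including boxes and $\ell_p$ balls. Brockhoff and Zitzler [5] study coordinate selection with an additive error on finite sets. Kleinberg and Raghavan [16] show, in a model of strategic effort, that one linear score can incentivize any effort profile that one monotone score can. Theorem 2 is a multi-criteria counterpart of that principle. We know of no earlier comparison of this kind at a positive tolerance.

For finite $\mathcal F$ and $\varepsilon=0$, the smallest Res-M dimensionality is the order dimension of Dushnik and Miller [9]. On general $n$-element orders it is hard to approximate within $n^{1-\delta}$ unless NP = ZPP [6]. Our argument starts from the classical coloring of incomparable pairs [9, 11].

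Geometrically, our designs approximate a polytope by few points. Cap coverings [2] relate such approximations to packings, with constants that depend on the dimension. The algorithms of [4, 7] compete with the best approximating polytope, whereas our benchmark is nonlinear.

Several of our tools are borrowed. The linear program is of the self-dictionary type used in nonnegative matrix factorization [3, 10]. The sampling step follows the $\varepsilon$-net method [12] and uses a theorem on partial concept classes [1]. Antipodal lower bounds for colorings are standard [17]. Repeated midpoint averaging, with a logarithmic loss and entropy-like extremal examples, is familiar from approximately convex functions [8]. Theorem 6 uses the superimposed codes of Kautz and Singleton [15].

### 1.4 Notation

Logarithms are base 2, and $\log^+u=\max\{\log u,0\}$. A matrix is *stochastic* if its rows are probability vectors. We read $x=f-f'\in\mathcal D$ as the losses in moving from $f$ to $f'$. We write
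$$h(x)=\max_i x_i,\qquad w_x=h(x)\mathbf 1-x\ge 0 .$$
The *gap* $w_x(i)$ is the amount by which metric $i$ understates the worst loss. The set $\mathcal D$ is compact, convex and symmetric about the origin.

### 1.5 Organization

Section 2 gives the design, examples and lower bounds. Section 3 adds the optimality objective. Section 4 describes how the weighted averages are computed. Appendix A contains the omitted proofs, and Appendix B analyzes the averaging algorithm. Appendices C and D hold background results and a sampling lemma.

## 2 Minimal design problem for approximate improvement

### 2.1 Design proposal

We approximate each metric by an average of metrics, and charge each metric its largest weight in any of these averages:
$$\min_{\Phi,c}\ \sum_i c_i\quad\text{s.t.}\quad 0\le\Phi_{ji}\le c_i,\quad \Phi\mathbf 1=\mathbf 1,\quad x-\Phi x\le\eta\mathbf 1\ \ \text{for all }x\in\mathcal D. \tag{LP}$$

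> **Algorithm 1: Design strategy for approximate improvement**
>
> 1. Given $\mathcal F$, $\eta$ and $\delta$, solve (LP). Let $K$ be its value and $p=c/K$.
> 2. For $m=1,2,4,\dots$, draw $m$ metrics independently from $p$ and call their set $I$. If $m\ge d$, take $I=[d]$ instead. Stop when there is a stochastic matrix $\Gamma$, with rows supported on $I$, such that $x-\Gamma x\le3\eta\mathbf 1$ for all $x\in\mathcal D$.
> 3. For Res-CS, return the metrics in $I$.
> 4. For Res-LM, let $P$ be the $I\times I$ submatrix of $\Phi\Gamma$. Return GetAverages$(P,\ p^\top\Gamma,\ K,\ \lceil10/\delta\rceil)$, defined in Section 4.

**Theorem 2.** *There is an absolute constant $C$, and for each $\delta\in(0,1]$ a constant $C_\delta$, with the following property. Let $\mathcal F\subseteq\mathbb R^d$ be $(\beta,\sigma)$-regular, and suppose that a monotone $S:\mathcal F\to\mathbb R^k$ has tolerance $\varepsilon>0$. Let $\eta\ge C\Lambda(\varepsilon+\sigma)/\beta$. Then (LP) has value at most $16k$, and:*

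*(a) some selection of at most $Ck^2\log^2 2k$ metrics has tolerance $3\eta$;*

*(b) some family of at most $C_\delta k^{1+\delta}$ weighted averages has tolerance $C_\delta\eta$.*

*Algorithm 1 returns such designs with probability at least $1/2$. If the convex hull of $\mathcal F$ is given as the hull of a list of rational points, and $\eta$ is rational, it runs in polynomial time for fixed $\delta$.*

The bound on (LP) is also a certificate. On a regular set, a large value proves that no monotone score, however complicated, is both succinct and accurate.

The proof, in Appendix A.1, has four steps.

1. We color each movement by a score that detects its worst loss. Monotonicity forces two movements of the same color to share a metric with a small gap.
2. We repeatedly average movements of the same color. After $t$ rounds, one metric has gap $O(t(\varepsilon+\sigma)/\beta)$ on a $1/(2k)$ fraction of any list of $k2^t$ movements.
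3. An antipodality theorem bounds the VC dimension of the gaps. This lets us pass from lists to distributions with $t=O(\Lambda)$, and duality then bounds (LP).
4. We round (LP) by sampling for part (a), and by a further Markov chain argument for part (b).

### 2.2 Geometry of metrics dictates the value of nonlinearity

**Example 3 (Common quality factor ⟹ linear scores nearly suffice).** Let
$$\mathcal F_0=f^*+X+[-\rho,\rho]\mathbf 1,$$
where $X=-X$ is any compact convex subset of $[-\rho,\rho]^d$. Hospitals here differ in overall quality and in any number of other symmetric factors. We have $\mathcal D=2X+[-2\rho,2\rho]\mathbf 1$ and $R\le4\rho$, so $\mathcal F_0$ is $(1/6,0)$-regular.

Now let $\mathcal F$ be a discretized or perturbed copy, so that every point of either set is within $\sigma$ of a point of the other. Then $\mathcal D$ and $R$ each change by at most $2\sigma$, and $\mathcal F$ is $(1/6,2\sigma)$-regular.

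More generally, suppose $\mathcal F$ has non-empty relative interior and $\operatorname{span}\mathcal D$ contains a strictly positive vector $u$. After metric $i$ is divided by $u_i$, the set is $(\beta,0)$-regular for some $\beta>0$. When no metric is constant, the second condition is the pointedness condition of [13].

The next two examples show that neither a center nor a common direction suffices alone. In both, $\varepsilon\le1$ and $\mathcal T_s$ is the family of $O(s^2\log2d)$ sets from Fact C.3.

**Example 4 (No sizable common improvement ⟹ exponential gap).** Let $\mathcal F$ be the Euclidean unit ball. Use the scores $\max_{i\in T}f_i$ and $\min_{i\in T}f_i$ for $T\in\mathcal T_s$, with $s=\lceil4/\varepsilon^2\rceil$.

Suppose $f_i>f'_i+\varepsilon$. If $f_i>\varepsilon/2$, choose $T\ni i$ that avoids all other $j$ with $f'_j>\varepsilon/2$. Then $\max_Tf>\max_Tf'$. Otherwise $f_i'<-\varepsilon/2$, and a minimum works in the same way. So $O(\varepsilon^{-4}\log2d)$ monotone scores have tolerance $\varepsilon$.

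For a linear score with $k\le d/2$, the orthogonal projector onto its kernel has a diagonal entry at least $1/2$. The kernel thus contains a unit vector with a coordinate at least $1/\sqrt2$, and the tolerance is at least $1/\sqrt2$.

**Example 5 (No center ⟹ exponential gap).** Let
$$\mathcal F=\{x+\theta\mathbf 1: x\ge0,\ \|x\|_1\le1,\ 0\le\theta\le1\}.$$
Use the scores $\max_{i\in T}f_i$ for $T\in\mathcal T_s$, with $s=\lceil1/\varepsilon\rceil$. Suppose $f_i>f_i'+\varepsilon$, where $f'=x'+\theta'\mathbf 1$. Choose $T\ni i$ that avoids all other $j$ with $x'_j>\varepsilon$. Then $\max_Tf'\le f'_i+\varepsilon<\max_Tf$. So $O(\varepsilon^{-2}\log2d)$ monotone scores have tolerance $\varepsilon$.

Since $\mathcal F$ is full-dimensional, a Res-LM score has nonnegative rows. Compare $f=e_i$ with $f'=\frac12\mathbf 1$. Tolerance below $1/2$ requires a row with more than half its weight on metric $i$. Hence $d$ rows are necessary.

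### 2.3 Proposed design is nearly minimal

The factor $\Lambda$ cannot be improved, even if any polynomial number of linear scores is allowed.

**Theorem 6.** *For every integer $t\ge1$ and $m=2^t$, there is a $(1/6,0)$-regular $\mathcal F\subseteq\mathbb R^d$ with $\log\log4d=O(t)$ such that:*

1. *a continuous monotone score of dimensionality $k\le17m^4$ has tolerance $10$;*
2. *every Res-LM score with tolerance less than $t$ has dimensionality at least $2^m$.*

Here $t=\Omega(\log 2k)$ and $t=\Omega(\log\log4d)$. Theorems 2 and 6 therefore locate a threshold. A large constant times $\Lambda\varepsilon$ permits almost linearly many linear scores. A small constant times $\Lambda\varepsilon$ can require $2^{\Omega(k^{1/4})}$ of them. Only one coordinate of the score in Theorem 6 is nonlinear, and it is a truncated entropy.

The quadratic cost of coordinate selection is also necessary, even against a linear benchmark.

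**Theorem 7.** *For every $n\ge1$ and $\alpha\in(0,1]$, there is a $(1/6,0)$-regular $\mathcal F\subseteq\mathbb R^{n+n^2}$ on which $2n$ weighted averages have tolerance $2\alpha^2$, while every Res-CS score with tolerance less than $2\alpha/3$ uses more than $\alpha n^2/4$ metrics.*

Take $k=2n$ and $\alpha=1/\log k$. The ratio of the two tolerances is then $\frac13\log k$, which eventually exceeds every constant multiple of $\Lambda$. Yet $\Omega(k^2/\log k)$ metrics are needed. The exponent 1 in Theorem 2(b) cannot be lowered either, since on the regular set $[0,1]^k$ any linear score with tolerance below 1 is injective.

At tolerance zero, nonlinearity gives no advantage on regular sets. Let the columns of $Z$ be an orthonormal basis of $\operatorname{span}\mathcal D$. As in [13], $\mathsf{ConeSubsetRank}(Z)$ is the least number of rows of $Z$ that generate the same cone as all the rows. Selecting those metrics achieves tolerance zero [13].

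**Corollary 8.** *If $\mathcal F$ is $(\beta,0)$-regular and is not a single point, every monotone score with tolerance zero has dimensionality at least $\mathsf{ConeSubsetRank}(Z)$.*

We prove these three results in Appendix A.2.

## 3 Minimal design problem for both objectives

Exact optimality costs one more score.

**Corollary 9.** *Under the hypotheses of Theorem 2, append the mean of all $d$ metrics to either design. The resulting Res-LM score keeps its tolerance and satisfies the optimality objective.*

*Proof.* An extra score only strengthens the premise of the improvement objective. If $f\ge f^\circ$ and $f\ne f^\circ$, then no score is smaller at $f$ and the mean is larger. So $f^\circ$ is not Pareto-optimal for the scores. ∎

## 4 Algorithm to compute the weighted averages

The matrix $P$ in Algorithm 1 is a Markov chain on the selected metrics. Along this chain every gap grows slowly in expectation. We want a few distributions, at least one of which has a small mean gap for any given movement.

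Sampling rows of $P$ is not enough, because a row may put a little weight on metrics with very large gaps. The procedure below trims such weights.

Its input is an $n\times n$ stochastic matrix $P$, a probability vector $\pi$, a number $K$ with $P(y,z)\le K\pi(z)$ for all $y,z$, and an integer $r\ge1$. Choose $T$ so that every $r$-coloring of the pairs in $[T]$ has a monochromatic set of size six. Set
$$\kappa=\frac1{2T^6},\quad L=\frac{80T}{\kappa^2},\quad M=\lceil(KT^3)^{1/r}\rceil,\quad \alpha=\frac\kappa{8M},\quad \zeta=\frac{\alpha}{LM}.$$

> **GetAverages$(P,\pi,K,r)$**
>
> 1. Let $B=\frac1T\sum_{s=1}^TP^s$ and $\Psi_i(y,z)=\min\{B(y,z),\,MB(i,z)\}$.
> 2. Draw $N_1=\lceil(4KM/\kappa)\ln 8n\rceil$ states $i$ independently from $\pi$.
> 3. For each distinct $i$ drawn, draw $N_2=\lceil M^4\zeta^{-2}\ln(16n^3)\rceil$ states $z$ independently from $B(i,\cdot)$.
> 4. For each resulting pair, let $a_{i,z}=\big(\Psi_i^2(z,\cdot)-\alpha B(i,\cdot)\big)_+$, where $\Psi_i^2$ is the matrix square. Return the nonzero vectors $a_{i,z}$, scaled to sum to one.

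**Proposition 10.** *GetAverages returns $O_r(K^{1+9/r}\log^2 2n)$ probability vectors. With probability at least $3/4$, the following holds simultaneously for all $w\ge0$ with $Pw\le w+\mathbf 1$ and $\min_jw(j)\le1$: some returned vector $a$ satisfies $a\cdot w\le L$.*

The constant $L$ depends only on $r$. The proof is in Appendix B.

## 5 Conclusion

On regular metric sets, a linear program finds weighted averages that are almost as succinct as the best monotone scores. The worst-case price is a logarithmic factor in the tolerance.

Three questions remain. We do not know whether $O(k)$ weighted averages suffice at tolerance $O(\Lambda\varepsilon)$; our constant $C_\delta$ comes from a Ramsey number and grows quickly. We have not determined the best dependence on $\beta$. Finally, Examples 4 and 5 show that irregular convex sets need nonlinear designs, and it is open whether some simple family of them is always nearly minimal.

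## Appendix A. Omitted proofs

### A.1 Design proposal

Throughout this subsection we assume the hypotheses of Theorem 2 and put $\xi=5(\varepsilon+\sigma)/\beta$. The first lemma is the only place where $S$ and regularity are used.

**Lemma A.1 (Coloring).** *There is a map $\chi:\mathcal D\to[k]$ such that $\chi(x)=\chi(x')$ implies*
$$h\Big(\frac{x+x'}2\Big)\ge\frac{h(x)+h(x')}2-\xi .$$

*Proof.* The quantity to be bounded by $\xi$ is
$$\Delta(x,x')=\frac{h(x)+h(x')}2-h\Big(\frac{x+x'}2\Big)=\min_i\frac{w_x(i)+w_{x'}(i)}2 .$$
Evaluating at a zero of $w_x$ gives $\Delta\le R$. Let $\lambda=3(\varepsilon+\sigma)/\beta$. If $\lambda>R$, a constant coloring works, so assume $\lambda\le R$.

Put $y_x=\lambda\mathbf 1-w_x=x+(\lambda-h(x))\mathbf 1$. Since $|\lambda-h(x)|\le2R$, regularity gives points $u_x,v_x\in\mathcal F$ within $\sigma$ of $f^*+\beta y_x/2$ and $f^*-\beta y_x/2$, respectively.

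At a zero $i$ of $w_x$ we have $u_x(i)-v_x(i)\ge\beta\lambda-2\sigma>\varepsilon$. Hence $S_l(u_x)>S_l(v_x)$ for some $l$. Let $\chi(x)$ be such an $l$.

Suppose $\chi(x)=\chi(x')=l$ and $\Delta(x,x')>\xi$. Then
$$v_{x'}-u_x\ge-\tfrac\beta2(y_x+y_{x'})-2\sigma\mathbf 1\ge\big(\beta(\xi-\lambda)-2\sigma\big)\mathbf 1\ge0,$$
and likewise $v_x\ge u_{x'}$. Monotonicity gives the contradiction
$$S_l(u_x)>S_l(v_x)\ge S_l(u_{x'})>S_l(v_{x'})\ge S_l(u_x).\qquad∎$$

**Lemma A.2 (Merging).** *For $t\ge1$ and any list of $k2^t$ points of $\mathcal D$, some metric $i$ satisfies $w_x(i)\le2t\xi$ for at least $2^{t-1}$ entries $x$ of the list.*

*Proof.* Start with each entry as a block of level 0. Color a block by the color of its mean. Pair blocks of level $s$ within each color to form blocks of level $s+1$, discarding at most $k$ unpaired blocks.

If $n_s$ counts the blocks of level $s$, then $n_{s+1}+k\ge(n_s+k)/2$. So $n_t+k\ge(k2^t+k)/2^t>k$, and a block of level $t$ exists.

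Let $y$ be its mean. By Lemma A.1 and induction, $h(y)$ is at least the mean of $h(x)$ over the block, minus $t\xi$. At a coordinate $i$ maximizing $y$, the $2^t$ nonnegative numbers $w_x(i)$ therefore have mean at most $t\xi$. At least half of them are at most $2t\xi$. ∎

For $\theta\ge0$, define a partial matrix on $\mathcal D\times[d]$ by
$$H_\theta(x,i)=\begin{cases}1&\text{if }w_x(i)\le\theta,\\0&\text{if }w_x(i)\ge\theta+3\xi,\\ *&\text{otherwise.}\end{cases}$$
Its rows form a partial class on $[d]$, and its columns form a partial class on $\mathcal D$. Appendix C recalls these terms.

**Lemma A.3 (Shattering).** *The rows of $H_\theta$ have VC dimension at most $k$. The columns have VC dimension at most $\min\{k,\log d\}$.*

*Proof.* Write $\operatorname{osc}(y)=h(y)+h(-y)$. We first claim that if an odd continuous map $y:\mathbb S^n\to\mathcal D$ has $\operatorname{osc}(y(a))\ge3\xi$ for all $a$, then $n\le k-2$.

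Suppose instead that $k\le n+1$. By Fact C.1, the closure of one of the sets $\{a:\chi(y(a))=l\}$ contains two points $\pm a$. Passing to the limit in Lemma A.1 gives $0=h(0)\ge\operatorname{osc}(y(a))/2-\xi$, a contradiction.

*Columns.* Suppose the columns shatter $x_1,\dots,x_v$. On the unit sphere of $\ell_1^v$, put $y(a)=\sum_ja_jx_j\in\mathcal D$. Given $a$, choose a column $i$ that equals 1 on the $x_j$ with $a_j>0$ and 0 on the others. Choose a column $i'$ with the opposite pattern. Then $y(a)_i-y(a)_{i'}\ge3\xi$. The claim gives $v-1\le k-2$. Shattering also requires $2^v\le d$.

*Rows.* Suppose the rows shatter $J\subseteq[d]$, with $|J|=v\ge2$. For $s\in\{\pm1\}^J$, choose $x_s$ whose row equals 1 where $s_i=1$ and 0 where $s_i=-1$. Put $y(s)=(x_s-x_{-s})/2$ and extend $y$ multilinearly to $[-1,1]^J$.

The extension is odd and continuous, and takes values in $\mathcal D$. It satisfies $y(a)_i-y(a)_{i'}\ge3\xi$ whenever $a_i=1$ and $a_{i'}=-1$, because this holds at the vertices of that face. Compose it with the odd continuous map
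$$b\mapsto\frac{2b-(\max b+\min b)\mathbf 1}{\max b-\min b}$$
on the unit sphere of $\mathbf 1^\perp\subseteq\mathbb R^J$. Each value of this map has maximum $1$ and minimum $-1$. The claim gives $v-2\le k-2$. ∎

**Lemma A.4.** *If $C$ is large enough, then $\eta\ge3\xi$ and (LP) has value at most $16k$.*

*Proof.* The first assertion holds for $C\ge15$. If $k\ge d$, the identity matrix proves the second. So assume $k<d$.

Let $v=\min\{k,\log2d\}$ and let $C_0$ be the constant of Lemma D.1. Take the least $t\ge1$ for which $b=2^{t-1}$ and $m=k2^t$ satisfy $b\ge C_0v\log^22m$. Then
$$t=O(1+\log v+\log\log4k)=O(\Lambda).$$
For large $C$ we thus have $\eta\ge(2t+3)\xi$.

Let $\mu$ be a finitely supported distribution on $\mathcal D$. We claim that $\mu\{x:w_x(i)\le\eta\}\ge1/(16k)$ for some $i$. Otherwise, every column of $H_{2t\xi}$ differs from 0 with probability less than $1/(16k)=b/(8m)$. Lemmas A.3 and D.1(ii) then give a list of $m$ points on which every column has fewer than $b$ ones. This contradicts Lemma A.2.

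There are only finitely many distinct sets $\{i:w_x(i)\le\eta\}$. By the minimax theorem, some distribution $p^*$ on $[d]$ gives each of them mass at least $1/(16k)$.

Let $\mathcal Q$ be the set of probability vectors $\phi\le16kp^*$, and fix $j\in[d]$. For each $x\in\mathcal D$, conditioning $p^*$ on $\{w_x\le\eta\}$ gives a vector $\phi\in\mathcal Q$ with $x_j-\phi\cdot x\le\phi\cdot w_x\le\eta$. By the minimax theorem on $\mathcal Q\times\mathcal D$, a single $\phi_j\in\mathcal Q$ works for all $x$. The matrix with rows $\phi_j$ is feasible for (LP) with $c=16kp^*$. ∎

**Proof of Theorem 2.** Let $(\Phi,c)$ solve (LP). Its value satisfies $1\le K\le16k$.

*(a)* Let $x\in\mathcal D$, and let $j$ maximize $x_j$. Then $(\Phi w_x)_j=x_j-(\Phi x)_j\le\eta$. So row $j$ of $\Phi$ gives mass at least $1/2$ to $\{w_x\le2\eta\}$, and
$$p\{i:w_x(i)\le2\eta\}\ge\frac1{2K}\ge\frac1{32k}.$$

Take $b=\lceil C_1k\log^22k\rceil$ and $m_0=256kb$. For a large absolute constant $C_1$, we have $b\ge C_0k\log^22m_0$. Apply Lemmas A.3 and D.1(i) to the rows of $H_{2\eta}$. With probability at least $3/4$, a sample of $m_0$ or more metrics satisfies
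$$\min_{i\in I}w_x(i)\le2\eta+3\xi\le3\eta\qquad\text{for all }x\in\mathcal D. \tag{1}$$

By the minimax theorem, applied to each row, (1) is equivalent to the existence of $\Gamma$ in Step 2. So (1) holds whenever that step stops. With probability at least $3/4$, it stops with $|I|\le2m_0$.

If $f'_i\ge f_i$ for all $i\in I$, then (1) with $x=f-f'$ gives $h(x)\le3\eta$. This is the required tolerance.

*(b)* The matrix $P$ is stochastic, and $P(j,i)\le K\pi(i)$ for $\pi=p^\top\Gamma$. For $x\in\mathcal D$,
$$x-\Phi\Gamma x=(x-\Phi x)+\Phi(x-\Gamma x)\le4\eta\mathbf 1 .$$
So the restriction $w$ of $w_x/(4\eta)$ to $I$ satisfies $Pw\le w+\mathbf 1$. It has $\min w\le1$ by (1).

Apply Proposition 10 with $r=\lceil10/\delta\rceil$. When $|I|\le2m_0$, it returns $O_\delta(k^{1+0.9\delta}\log^22k)=O_\delta(k^{1+\delta})$ vectors. With probability at least $3/4$, every $x\in\mathcal D$ has a returned vector $a$ with $h(x)-a\cdot x=a\cdot w_x\le4L\eta$. Taking $x=f-f'$ shows that these averages have tolerance $4L\eta$.

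Both random stages succeed with probability at least $1/2$. When the convex hull is given by a list of points, the constraints over $\mathcal D$ need only be imposed on differences of listed points. Steps 1 and 2 then solve $O(\log2d)$ linear programs of polynomial size. Step 4 takes polynomial time because $K\le d$. ∎

### A.2 Proposed design is nearly minimal

**Proof of Theorem 6.**

*The metrics.* Choose a prime $q$ with $2m^2\le q\le4m^2$. Let $J$ be the set of polynomials of degree less than $m$ over $\mathbb F_q$, and let $n=|J|=q^m$. Define $q^2$ *test sets*
$$E_{s,b}=\{j\in J:j(s)=b\},\qquad s,b\in\mathbb F_q .$$
Write $x(E)=\sum_{j\in E}x_j$. Let
$$\mathcal Z=\Big\{z\in\mathbb Z_{\ge0}^J:\sum_j(2^{z_j}-1)\le2m\Big\},\qquad\rho=2m(t+1).$$
Every $z\in\mathcal Z$ has $\|z\|_1\le2m$ and $\|z\|_\infty\le t+1$.

An agent is described by $x\in\mathbb R^J$ with $\|x\|_1\le1$ and by $\theta\in[-\rho,\rho]$. Its metrics are
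$$f_z=\theta+z\cdot x\quad(z\in\mathcal Z),\qquad f_E=\theta-\rho\,x(E)\quad(E\text{ a test set}).$$
The resulting set $\mathcal F$ is $(1/6,0)$-regular by Example 3. We have $d\le(n+1)^{2m}+q^2$, so $\log\log4d=O(t)$. Since $0$ and all $e_j$ lie in $\mathcal Z$, the metrics determine $(x,\theta)$ linearly.

*The score.* Use the $q^2$ metrics $f_E$, together with
$$S_0(f)=\theta+\sum_jG(x_j),\qquad G(u)=\int_0^u\log^+(m|s|)\,ds .$$
The dimensionality is $q^2+1\le17m^4$.

*Monotonicity.* Let $\gamma(x)_j=\log^+(m|x_j|)$. Since $2^{\lceil\gamma(x)_j\rceil}-1\le2m|x_j|$, the vector $\lceil\gamma(x)\rceil$ lies in $\mathcal Z$. Setting some of its entries to zero keeps it in $\mathcal Z$, so $\gamma(x)\in\operatorname{conv}\mathcal Z$.

For two agents, put $g=x-x'$, $\tau=\theta'-\theta$ and
$$\bar\gamma=\int_0^1\gamma(x'+sg)\,ds\in\operatorname{conv}\mathcal Z .$$
Then $G(x_j)-G(x_j')=\bar\gamma_jg_j$. Thus $S_0(f)-S_0(f')=\bar\gamma\cdot g-\tau$ is a convex combination of the differences $f_z-f'_z=z\cdot g-\tau$. So the score is monotone.

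*Tolerance.* Suppose $S(f')\ge S(f)$. This means that $\bar\gamma\cdot g\le\tau$ and that $-\rho g(E)\le\tau$ for every test set. We must show $z\cdot g\le\tau+10$ for all $z\in\mathcal Z$. Since $z\cdot g\le2(t+1)$, we may assume $\tau<2(t+1)$. Then $g(E)\ge-1/m$ for every test set.

Fix $j$ and sum this inequality over the $q$ test sets containing $j$. Any other polynomial lies in fewer than $m$ of them. As $\|g\|_1\le2$, we get $-q/m\le qg_j+2m$, and hence $g_j\ge-2/m$. Since $\|\bar\gamma\|_1\le2m$, it follows that
$$\sum_{j:g_j>0}\bar\gamma_jg_j\le\tau+4. \tag{2}$$

Now let $g_j>0$. Among intervals of length $g_j$, the integral of $\log^+(m|s|)$ is least on the one centered at zero. So $\bar\gamma_jg_j\ge\int_0^{g_j}\log^+(ms/2)\,ds$, and
$$z_jg_j-\bar\gamma_jg_j\le\int_0^\infty\big(z_j-\log^+(ms/2)\big)_+ds=\int_0^{z_j}\frac{2\cdot2^y}m\,dy=\frac{2(2^{z_j}-1)}{m\ln2}.$$
The right sides sum to at most $4/\ln2<6$. Together with (2), this gives $z\cdot g\le\sum_{j:g_j>0}z_jg_j\le\tau+10$.

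*Linear scores.* The set $\mathcal F$ contains a neighborhood of zero in its span. By Farkas' lemma, each monotone linear function on $\mathcal F$ is a nonnegative combination of the metrics. If the total weight is $c$, the function has the form $c\theta+y\cdot x$ with $\sum_j(y_j)_+\le2mc$. In particular, $y_j>c$ for at most $2m$ indices $j$.

Let $f$ correspond to $(e_j,0)$ and $f'$ to $(0,1)$. For $z=(t+1)e_j\in\mathcal Z$ we have $f_z-f'_z=t$. So a design with tolerance below $t$ has, for every $j$, a score with $y_j>c$. It therefore has at least $q^m/(2m)\ge2^m$ scores. ∎

**Proof of Theorem 7.** An agent is described by $c,x\in[-1,1]^n$ with $\sum_zx_z=0$, and by $\theta\in[-2,2]$. Its metrics are
$$f_z=\theta+x_z,\qquad f_{b,z}=\theta+\alpha(c_b+x_z)\qquad(b,z\in[n]).$$
This set is $(1/6,0)$-regular by Example 3.

Use as scores the $n$ metrics $f_z$ and the $n$ averages $\bar f_b=\frac1n\sum_zf_{b,z}=\theta+\alpha c_b$. They have tolerance $2\alpha^2$, because
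$$f_{b,z}=(1-\alpha)\bar f_b+\alpha f_z+\alpha^2c_b .$$

Now select at most $\alpha n^2/4$ metrics. For some $b$, the set $A=\{z:f_{b,z}\text{ is selected}\}$ has size at most $\alpha n/4$. Set $x_z=-1$ on $A$, and $x_z=|A|/(n-|A|)\le\alpha/3$ elsewhere. Set $c=e_b$ and $\theta=-\alpha/3$.

Every selected metric of this agent is at most zero, while $f_{b,z}\ge2\alpha/3$ for $z\notin A$. Comparing with $f'=0$ shows that the tolerance is at least $2\alpha/3$. ∎

**Proof of Corollary 8.** Regularity gives $\mathbf 1\in\operatorname{span}\mathcal D$. So the rows of $Z$ lie on an affine hyperplane that misses the origin, and $\mathsf{ConeSubsetRank}(Z)$ is the number of vertices of their convex hull.

For each vertex, choose a vector $y$ exposing it, scaled so that $x=Zy\in\mathcal D$. The gaps $w_x$ for distinct vertices have disjoint zero sets. Hence $\Delta(x,x')>0$ for any two of these finitely many points.

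A score with tolerance zero has every positive tolerance $\varepsilon$. For small enough $\varepsilon$, Lemma A.1 must give these points distinct colors. ∎

## Appendix B. Algorithms

**Proof of Proposition 10.** We have $N_1=O_r(KM\log2n)$ and $N_2=O_r(M^8\log2n)$, which gives the bound on the number of vectors. We will use the inequalities
$$B(y,z)\le K\pi(z),\qquad \Psi_iw\le Bw\le w+T\mathbf 1 .$$

Call a state $y$ *good for $i$* if $(\Psi_i^3\mathbf 1)(y)\ge\kappa/2$. Call $y$ *popular* if
$$\pi\{i:y\text{ is good for }i\}\ge\frac{\kappa}{4KM}.$$

*Step 0: the random choices.* With probability at least $7/8$, every popular state is good for some drawn $i$. This follows from the choice of $N_1$ and a union bound.

For a drawn $i$, write $Q=B(i,\cdot)$ and $\Psi=\Psi_i$, and let $z_1,\dots,z_{N_2}$ be its samples. For states $y,u$, the variables $\Psi(y,z_l)\Psi(z_l,u)/Q(z_l)$ lie in $[0,M^2Q(u)]$ and have mean $\Psi^2(y,u)$. By Hoeffding's inequality and a union bound, with probability at least $7/8$,
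$$\Big|\frac1{N_2}\sum_l\frac{\Psi(y,z_l)}{Q(z_l)}\Psi(z_l,u)-\Psi^2(y,u)\Big|\le\zeta Q(u)\quad\text{for all drawn $i$ and all }y,u. \tag{3}$$

Assume both events. Neither depends on $w$. Now fix $w$ as in the statement, and a state $j$ with $w(j)\le1$.

*Step 1: the chain is often flat.* Call a sequence $(y_0,\dots,y_5)$ *flat* if
$$B(y_b,y_c)\le MB(y_a,y_c)\qquad\text{whenever }a<b<c .$$
Let $Y_0,\dots,Y_5$ be the states after steps $1,\dots,6$ of the $B$-chain started at $j$. We show that this sequence is flat with probability at least $\kappa$.

Let $X_0=j,X_1,\dots$ be the $P$-chain. For $1\le s<t\le T$, put $\rho_{st}=B(X_s,X_t)/\pi(X_t)\le K$. Since $P^{t-s}\le TB$, we have $\Pr[\rho_{st}<T^{-3}]\le T^{-2}$. So with probability at least $1/2$, all the ratios lie in $[T^{-3},K]$.

Cover this range by $r$ intervals whose endpoints have ratio $M$. Color each pair $(s,t)$ by an interval containing $\rho_{st}$. By the choice of $T$, some six times are monochromatic, and the states at these times form a flat sequence.

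The $B$-chain is the $P$-chain observed at independent random times, whose increments are uniform on $[T]$. Given the $P$-chain, the first six observation times equal the monochromatic ones with probability $T^{-6}$. This proves the claim.

*Step 2: some popular state has a small value of $w$.* On a flat sequence,
$$\Psi_{Y_1}(Y_{c-1},Y_c)=B(Y_{c-1},Y_c)\qquad\text{for }c=3,4,5 .$$
Hence $\Pr[\text{flat}\mid Y_0,Y_1,Y_2]\le(\Psi_{Y_1}^3\mathbf 1)(Y_2)$. It follows that, with probability at least $\kappa/2$, the sequence is flat and $Y_2$ is good for $Y_1$.

Flatness also gives $B(Y_1,Y_2)\le MB(Y_0,Y_2)$. Given $Y_0$, the probability that the preceding event occurs with $Y_2$ unpopular is therefore at most
$$\sum_{y\text{ unpopular}}\ \ \sum_{i:\,y\text{ good for }i}K\pi(i)\cdot MB(Y_0,y)\le\frac\kappa4 .$$

So $Y_2$ is popular with probability at least $\kappa/4$. Also $\mathbb E\,w(Y_2)\le1+3T\le4T$. Hence some popular state $y$ has $w(y)\le16T/\kappa$. Fix this $y$, and fix a drawn $i$ for which it is good.

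*Step 3: choosing a returned vector.* Use $Q$, $\Psi$ and $z_l$ as in Step 0. Put $a_l=a_{i,z_l}$ and $\lambda_l=\Psi(y,z_l)/(N_2Q(z_l))$, so that $\sum_l\lambda_l\le M$.

We have $\|a_l\|_1\ge(\Psi^2\mathbf 1)(z_l)-\alpha$. Summing (3) against $\Psi\mathbf 1$, whose entries lie in $[0,1]$, gives
$$\sum_l\lambda_l\|a_l\|_1\ge(\Psi^3\mathbf 1)(y)-\zeta-\alpha M\ge\frac\kappa4 .$$

Let $\bar w=\min\{w+T,\,1/\zeta\}$, taken entrywise. Summing (3) against $\bar w$ gives
$$\sum_l\lambda_l(\Psi\bar w)(z_l)\le(\Psi^2\bar w)(y)+1\le w(y)+3T+1\le\frac{20T}\kappa=\frac{L\kappa}4 .$$
Comparing the two bounds, some $l$ has $a_l\ne0$ and
$$(\Psi\bar w)(z_l)\le L\|a_l\|_1\le L. \tag{4}$$

*Step 4: removing the truncation.* Let $\nu$ be the row $\Psi(z_l,\cdot)$ restricted to $\{w+T\le1/\zeta\}$. By (4), the mass removed is at most $\zeta L$. Every row of $\Psi$ is at most $MQ$, so
$$\nu\Psi\ge\Psi^2(z_l,\cdot)-\zeta LMQ=\Psi^2(z_l,\cdot)-\alpha Q .$$
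Since also $\nu\Psi\ge0$, we obtain $\nu\Psi\ge a_l$. Therefore
$$a_l\cdot w\le\nu\cdot\Psi w\le\nu\cdot(w+T\mathbf 1)=\nu\cdot\bar w\le L\|a_l\|_1 .$$
The returned vector $a_l/\|a_l\|_1$ is as required. ∎

## Appendix C. Preliminaries

A *partial class* on a set $\Omega$ is a family of functions $\Omega\to\{0,1,*\}$. It *shatters* a set if every $\{0,1\}$-pattern on that set is the restriction of a member. Its *VC dimension* is the largest size of a shattered set.

**Fact C.1** (Lusternik–Schnirelmann; see [17]). *If at most $n+1$ closed sets cover the sphere $\mathbb S^n$, one of them contains two antipodal points.*

**Fact C.2** (Alon, Hanneke, Holzman and Moran [1]). *Let $n\ge2$ and $v\ge1$. For a partial class of VC dimension at most $v$ on at most $n$ points, there is a family of $n^{O(v\log n)}$ functions into $\{0,1\}$ such that each member of the class agrees with one of them wherever it is not $*$.*

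**Fact C.3** (Cover-free families; see [15]). *For each integer $s\ge1$ there is a family $\mathcal T_s$ of $O(s^2\log2d)$ non-empty subsets of $[d]$ with the following property. Whenever $|J|\le s$ and $i\notin J$, some member contains $i$ and avoids $J$.*

For the last fact, a random set of density $1/(s+1)$ works for a given pair $(i,J)$ with probability at least $1/(e(s+1))$. A union bound over the at most $(d+1)^{s+1}$ pairs completes the proof.

## Appendix D. Technical lemma

**Lemma D.1.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal H$ be a partial class of VC dimension at most $v$, where $v\ge1$. Let $\mu$ be a finitely supported distribution, and let $m,b$ be positive integers with $b\ge C_0v\log^22m$. With probability at least $3/4$, a sample of $m$ independent points from $\mu$ satisfies both of the following for every $H\in\mathcal H$.*

*(i) If $\mu(H=1)\ge8b/m$, then $H\ne0$ at some sample point.*

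*(ii) If $\mu(H\ne0)\le b/(8m)$, then $H=1$ at fewer than $b$ sample points, counted with multiplicity.*

*Proof.* Draw a second independent sample of size $m$. If $H$ violates (i) on the first sample, Chebyshev's inequality shows that it has at least $b$ ones on the second with probability at least $1/2$. If $H$ violates (ii), Markov's inequality shows that it has at most $b/4$ values other than 0 on the second with probability at least $1/2$.

So the failure probability is at most twice the probability of the following event: some $H$ has at least $b$ ones on one sample and at most $b/4$ values other than 0 on the other.

Pair the two samples position by position and condition on the unordered pairs. Apply Fact C.2 to these at most $2m$ points. On the event above, one of the resulting total functions has at least $b$ ones on one sample and at most $b/4$ on the other. If it has $N\ge b$ ones in all, its two counts differ by at least $3N/5$.

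For a fixed total function, this difference is a sum of at most $N$ independent signs. By Hoeffding's inequality, it is that large with probability at most $2e^{-9N/50}\le2e^{-b/6}$. The failure probability is thus at most
$$4(2m)^{O(v\log2m)}e^{-b/6},$$
which is at most $1/4$ when $C_0$ is large enough. ∎
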